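# Sharp Bounds for Nested Affine Abstractions of Nonlinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval observer of Khajenejad, Jin and Yong encloses each nonlinearity between two parallel affine functions and requires every local enclosure to lie inside a global one. We ask how much accuracy such nesting costs. If the global enclosure is as tight as possible, the loss is unbounded. We give a causal rule that, along any shrinking sequence of intervals in any dimension, returns nested enclosures at most $\kappa\approx3.5911$ times as wide as the unconstrained ones, where $\kappa\ln\kappa=\kappa+1$. No smaller factor is possible, even for polynomials in one variable and sequences known in advance. We then consider enclosures that depend only on the function and the current interval. For continuous functions on an $n$-dimensional cube, the optimal loss is $\Theta(\sqrt n)$, measured against the worst unconstrained error over intervals with the same longest side.

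## I. Introduction

*Motivation.* The state and model interval observer of [1] repeatedly shrinks an interval and recomputes an affine enclosure, or *abstraction*, of the output function on it. The best abstraction on a smaller interval usually protrudes from the earlier one. The linear program in [1, Proposition 3] therefore has an extra constraint that keeps the local abstraction inside the global one, and the stability analysis of [1] relies on it.

Such nesting matters whenever a single affine model is passed to a later computation, because everything certified for all behaviors of the earlier model remains true for the later one. Nested uncertainty sets play the same role in adaptive predictive control [2]. The constraint can be costly, however. For the output $\sin x$ it can stop the measurement update altogether (Section V). We ask how much of this loss is unavoidable.

*Literature review.* Unconstrained abstractions are computed by linear programming in [3]. Nesting is imposed on shrinking regions in [1] and on growing regions in [4], where its cost is observed numerically. Monotonicity under inclusion is known for mean value forms [5] and McCormick relaxations [6], which return intervals and nonlinear bounds, respectively. For bilinear functions, the worst gap between the termwise relaxation and the convex hull is $\Theta(\sqrt n)$ [7]. That result concerns one particular relaxation. We know of no published bound on the loss of the best nested affine abstractions.

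Our proofs borrow four ideas.

- Geometric thresholds with a random offset come from online and approximation algorithms [8], [9], where the number $\kappa$ also appears.
- The function $x\ln|x|$ is the classical example in the Zygmund class [10].
- Averaging a selection rule over translations is used for selectors of convex sets [11] and for the related problem of chasing nested convex bodies [12].
- Nonlinear smoothing of cuts is a device of recent work on the metric cotype of $L_1$ [13]; see also [14]. The cubic in the proof of Lemma 2 is an instance of this idea.

*Contributions.* We first find the exact trade-off between widening the global abstraction and the accuracy of a local one (Proposition 1). For arbitrarily long shrinking sequences, we show that the optimal factor is exactly $\kappa$ in every dimension (Theorems 1 and 2). The rule attaining it only averages unconstrained solutions, and it also applies to shrinking data-driven bounds on an unknown model.

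We then show that memory is essential for a dimension-free factor. Without memory, the termwise Taylor bound is asymptotically optimal for every quadratic (Theorem 3). For continuous functions, the optimal loss relative to the worst error at the same interval size is $\Theta(\sqrt n)$ (Theorem 4).

## II. Preliminaries

*Notation.* Vector inequalities and the absolute value $|Q|$ of a matrix are entrywise, and $e_j$ is the $j$-th unit vector. An interval $\mathcal B=[c-r,c+r]\subset\mathbb R^n$ has center $c$, radius $r=r(\mathcal B)\ge0$ and longest side $\delta(\mathcal B)=2\max_jr_j$. We write $\|a\|_r=\sum_jr_j|a_j|$ and $\|\phi\|_{\mathcal B}=\sup_{\mathcal B}|\phi|$. An affine function $\ell$ with slope $a$ satisfies
$$\|\ell\|_{\mathcal B}=|\ell(c)|+\|a\|_r.\tag{1}$$

**Definition 1** (Parallel Affine Abstraction). An abstraction of real functions $\underline q\le\overline q$ on $\mathcal B$ is a pair $(\ell,w)$, with $\ell$ affine, such that $\ell-w\le\underline q\le\overline q\le\ell+w$ on $\mathcal B$. We call $w$ its half-width. For a single continuous function $q=\underline q=\overline q$, the least half-width is denoted by $E(\mathcal B)$, and an abstraction attaining it is called optimal.

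If $(\ell,w)$ abstracts $q$ on $\mathcal B$ and $r_j>0$, then evaluating at $c\pm r_je_j$ gives
$$\Big|a_j-\frac{q(c+r_je_j)-q(c-r_je_j)}{2r_j}\Big|\le\frac w{r_j}.\tag{2}$$

**Definition 2** (Nesting). Let $\mathcal B'\subseteq\mathcal B$. An abstraction $(\ell',w')$ on $\mathcal B'$ is nested in an abstraction $(\ell,w)$ on $\mathcal B$ if $\ell-w\le\ell'-w'$ and $\ell'+w'\le\ell+w$ on $\mathcal B'$. Equivalently,
$$\|\ell-\ell'\|_{\mathcal B'}\le w-w'.\tag{3}$$

This is the relation required in [1, Proposition 3]. It is transitive.

**Definition 3** (Isotone Family). An isotone family for $q$ on $\mathbb X$ assigns an abstraction $(\ell_{\mathcal B},w_{\mathcal B})$ to every interval $\mathcal B\subseteq\mathbb X$, so that the abstraction on $\mathcal B'$ is nested in the one on $\mathcal B$ whenever $\mathcal B'\subseteq\mathcal B$.

## III. Problem Formulation

***System Assumptions.*** Vector fields can be abstracted row by row, so we consider one component of a state or output equation on a compact interval $\mathbb X\subset\mathbb R^n$.

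**Assumption 1.** Intervals $\mathbb X\supseteq\mathcal B_0\supseteq\mathcal B_1\supseteq\cdots$ and bounds $\underline q_i\le\overline q_i$ on $\mathcal B_i$ are revealed one step at a time, with $\underline q_i\le\underline q_{i+1}\le\overline q_{i+1}\le\overline q_i$ on $\mathcal B_{i+1}$.

**Assumption 2.** At step $i$, an unconstrained solver supplies an abstraction $(\lambda_i,\varepsilon_i)$ of $(\underline q_i,\overline q_i)$ on $\mathcal B_i$, with $\varepsilon_0\ge\varepsilon_1\ge\cdots$.

Assumption 1 covers the iterations of one measurement update, as well as learned bounds that tighten on a fixed domain. The monotonicity in Assumption 2 can always be arranged, since the previous solution remains valid. For a known function and an exact solver, $\varepsilon_i=E(\mathcal B_i)$.

**Problem 1.** Find the least $K$ for which one can always produce abstractions $(\ell_i,w_i)$, each nested in its predecessor, with $w_i\le K\varepsilon_i$ for all $i$.

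An isotone family must work for all sequences at once, with no memory of how an interval was reached. As is usual for convergence orders of enclosures, we measure its accuracy as a function of interval size. Let
$$\omega(\delta)\triangleq\max\{E(\mathcal B):\mathcal B\subseteq\mathbb X,\ \delta(\mathcal B)\le\delta\}.$$

**Problem 2.** Find the growth in $n$ of the least $K$ such that every continuous $q$ on $[0,1]^n$ has an isotone family with $w_{\mathcal B}\le K\omega(\delta(\mathcal B))$ for all $\mathcal B$.

## IV. Log-Averaged Nested Abstractions (LANA)

### A. One Global and One Local Abstraction

An optimal abstraction touches the graph of $q$ and may leave a later one no room to tilt. The next result quantifies the room that is needed. All proofs are in the Appendix.

**Proposition 1** (Two-Level Trade-off). *Let $q$ be continuous, let $(\ell_0,E(\mathbb X))$ be optimal on $\mathbb X$, and let $1<\alpha\le3$. Every interval $\mathcal B\subseteq\mathbb X$ has an abstraction nested in $(\ell_0,\alpha E(\mathbb X))$ with half-width at most*
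$$\frac{(\alpha+1)^2}{8(\alpha-1)}\,E(\mathcal B).\tag{4}$$
*This factor is attained by a 1-Lipschitz function of one variable. For $\alpha=1$, no finite factor is valid for all such functions.*

### B. Structure of the Rule

Along a long sequence, every abstraction must leave room for all later ones. Let $\kappa=3.5911\ldots$ be the root of $\kappa\ln\kappa=\kappa+1$, and let
$$\tau(t)\triangleq\min\{j:\varepsilon_j\le t\}$$
be the first step at which the solver reached accuracy $t$. For $\varepsilon_i>0$, set
$$\ell_i=\frac1{\ln\kappa}\int_{\varepsilon_i}^{\kappa\varepsilon_i}\lambda_{\tau(t)}\,\frac{dt}t,\qquad w_i=\kappa\varepsilon_i.\tag{5}$$
Since $\tau(t)=j$ on $[\varepsilon_j,\varepsilon_{j-1})$, this is a convex combination of $\lambda_0,\dots,\lambda_i$. Algorithm 1 lists the weights.

> **Algorithm 1** (LANA). Set $\varepsilon_{-1}=\infty$. For $i=0,1,\dots$:
>
> 1. Obtain $(\lambda_i,\varepsilon_i)$ from the unconstrained solver.
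> 2. If $\varepsilon_i=0$, output $(\lambda_i,0)$.
> 3. Otherwise, output $w_i=\kappa\varepsilon_i$ and $\displaystyle\ell_i=\sum_{j=0}^i\lambda_j\log_\kappa\frac{\min(\varepsilon_{j-1},w_i)}{\min(\varepsilon_j,w_i)}$.

### C. Correctness and Optimality

**Theorem 1** (Correctness). *Under Assumptions 1 and 2, each output $(\ell_i,\kappa\varepsilon_i)$ of Algorithm 1 abstracts $(\underline q_i,\overline q_i)$ on $\mathcal B_i$ and is nested in all earlier outputs.*

**Remark 1.** The rule is causal, so it applies to every branch of a tree of refinements. In particular, every measurement update can start from the common root $\mathcal B_0=\mathbb X$. Since $\ell_0=\lambda_0$, the global slope is unchanged. The stability test in [1, Theorem 2] involves the global slopes but not the half-widths, so its value is unchanged as well.

The factor cannot be lowered by foresight, smoothness or nonparallel bounds.

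**Theorem 2** (Optimality). *For every $1\le K<\kappa$ there are a polynomial $q$ in one variable and concentric intervals $\mathcal B_0\supset\dots\supset\mathcal B_m$ on which no nested abstractions satisfy $w_i\le KE(\mathcal B_i)$ for all $i$. This remains true if the upper and lower affine bounds may have different slopes, with $2w_i$ denoting their largest gap on $\mathcal B_i$.*

Adding variables on which $q$ does not depend extends Theorem 2 to every $n$. Hence the answer to Problem 1 is $\kappa$ in every dimension.

### D. Abstractions Without Memory

From now on in this section, $\mathbb X=[0,1]^n$. We first show that an isotone family cannot uniformly exploit cancellation among the terms of a quadratic.

**Theorem 3** (Quadratic Functions). *Let $q(x)=x^\top Qx$ with $Q$ symmetric.*

1. *The tangent planes at the centers, with half-widths $r^\top|Q|r$, form an isotone family.*
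2. *Fix any isotone family and any $r>0$. Let $W(s)$ be the supremum of its half-widths over intervals of radius $sr$. Then*
$$\liminf_{s\downarrow0}\frac{W(s)}{s^2}\ge r^\top|Q|r.$$

The upper bound for general functions needs two lemmas. The first reduces the task to choosing slopes that move little.

**Lemma 1.** *Let $q$ be continuous, and assign a slope $a(\mathcal B)$ to each interval. Let $\rho(\mathcal B)$ be half the oscillation of $q(x)-a(\mathcal B)^\top x$ on $\mathcal B$, and let*
$$V(\mathcal B)\triangleq\sup\sum_{i=1}^m\|a(\mathcal B_i)-a(\mathcal B_{i-1})\|_{r(\mathcal B_i)},$$
*with the supremum over all finite chains $\mathcal B=\mathcal B_0\supseteq\dots\supseteq\mathcal B_m$. If $V$ is finite, there is an isotone family with half-widths $\rho+2V$.*

The second selects a point from a set of candidate slopes, with no dependence on the dimension.

**Lemma 2.** *There is a map $p$ from finite nonempty subsets of $\mathbb R^n$ to $\mathbb R^n$ with the following properties.*

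1. *For every $b\in\mathbb R^n$, $\ \|p(S)-b\|_1\le\frac32\max_{a\in S}\|a-b\|_1$.*
2. *If $S_0\supseteq\dots\supseteq S_m$ and $S_0$ has $\ell_1$-diameter at most $D$, then*
$$\sum_{i=1}^m\|p(S_i)-p(S_{i-1})\|_1\le\tfrac32D\sqrt m.$$

We can now answer Problem 2.

**Theorem 4** (Cost of Isotonicity). *Every continuous $q$ on $[0,1]^n$ has an isotone family with*
$$w_{\mathcal B}\le300\sqrt n\;\omega(\delta(\mathcal B))\quad\text{for all }\mathcal B.$$
*Conversely, for each $n$ there is a quadratic $q$ for which any isotone family with $w_{\mathcal B}\le K\omega(\delta(\mathcal B))$ for all $\mathcal B$ has $K>\sqrt{n/2}$.*

**Remark 2.** Isotonicity therefore never lowers the uniform order of convergence. Since $E(\mathcal B)\le\omega(\delta(\mathcal B))$, the lower bound also holds with $E(\mathcal B)$ as the benchmark. We claim the upper bound only for $\omega$. Its construction uses global knowledge of $q$ and is not claimed to be efficient.

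## V. Illustrative Example

Take the output $\sin x$, which appears in the example of [1], on $\mathbb X=[-3\pi/2,3\pi/2]$. Let the propagated interval be $\mathcal B_1=[-\pi/2,\pi/2]$ and the noise-free measurement be $y=0$. With exact abstractions, the scalar measurement update is
$$\mathcal B_{i+1}=\{x\in\mathcal B_i:|\ell_i(x)|\le w_i\},\qquad i\ge1.$$

The optimal global abstraction is $(0,1)$. A nested upper bound on $\mathcal B_1$ lies between $\sin x$ and $1$, so it has value $1$ and slope $0$ at $\pi/2$. Thus $(0,1)$ is the only nested abstraction on $\mathcal B_1$, and the update returns $\mathcal B_1$ forever.

Algorithm 1 gives the following rounded values.

| $i$ | radius of $\mathcal B_i$ | slope of $\ell_i$ | $E(\mathcal B_i)$ | $w_i$ |
|---|---|---|---|---|
| 0 | 4.712 | 0 | 1 | 3.591 |
| 1 | 1.571 | 0.725 | 0.138 | 0.496 |
| 2 | 0.685 | 0.943 | 0.013 | 0.047 |
| 3 | 0.050 | 1.000 | $5.1\cdot10^{-6}$ | $1.8\cdot10^{-5}$ |

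Here the error falls by more than a factor $\kappa$ at each step, so $\ell_i=\lambda_i$. The averaging in (5) takes effect when it falls more slowly.

## VI. Conclusion

Along shrinking intervals, the worst-case cost of nesting affine abstractions is exactly a factor $\kappa\approx3.5911$, and an average of unconstrained solutions attains it. Without memory, the cost is $\Theta(\sqrt n)$ relative to the worst error at the same interval size. We have not determined the sharp dependence on $n$ when an isotone family is compared with $E(\mathcal B)$ on each individual interval.

## Appendix: Proofs

### A. Proof of Proposition 1

The case $E(\mathbb X)=0$ is trivial, so normalize to $\ell_0=0$ and $E(\mathbb X)=1$. Let $(\lambda,\varepsilon)$ be optimal on $\mathcal B$. Then $\|\lambda\|_{\mathcal B}\le1+\varepsilon$.

For $\theta\in[0,1]$, the pair $(\theta\lambda,\,1-\theta+\theta\varepsilon)$ is an abstraction on $\mathcal B$, being a convex combination of two abstractions. By (3), it is nested in $(0,\alpha)$ if $1+2\theta\varepsilon\le\alpha$. If $2\varepsilon\le\alpha-1$, take $\theta=1$, which loses nothing. Otherwise take $\theta=(\alpha-1)/(2\varepsilon)$. The half-width divided by $\varepsilon$ is then
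$$\frac{\alpha+1}{2\varepsilon}-\frac{\alpha-1}{2\varepsilon^2}\le\frac{(\alpha+1)^2}{8(\alpha-1)},\tag{6}$$
with equality at $\varepsilon=2(\alpha-1)/(\alpha+1)$.

Sharpness is trivial for $\alpha=3$, where the factor is $1$. Let $1\le\alpha<3$, $\varepsilon\in(0,1)$ and $R=(1+\varepsilon)/(1-\varepsilon)$. Put $q(x)=\max(-1,\min(x,1))$ on $\mathcal B=[-R,R]$, and continue $q$ with slope $-1$ to $\mathbb X=[-R,R+2]$. By equioscillation, $(0,1)$ is the optimal abstraction on $\mathbb X$. The line $(1-\varepsilon)x$ shows that $E(\mathcal B)\le\varepsilon$.

Any abstraction on $\mathcal B$ with slope $a$ has $w\ge1-a$, by the values at $\pm1$. Nesting in $(0,\alpha)$ requires $aR+w\le\alpha$. Therefore
$$w\ge\frac{R-\alpha}{R-1}=\frac{\alpha+1}2-\frac{\alpha-1}{2\varepsilon}.$$
For $\alpha>1$, the choice $\varepsilon=2(\alpha-1)/(\alpha+1)$ attains (4), by (6). For $\alpha=1$, we get $w\ge1$ while $\varepsilon$ is arbitrarily small. ∎

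### B. Proof of Theorem 1

If $t\ge\varepsilon_i$, then $\tau(t)\le i$ and $\varepsilon_{\tau(t)}\le t$. Assumption 1 gives
$$|\lambda_{\tau(t)}(x)-y|\le t\quad\text{for all }x\in\mathcal B_i,\ y\in[\underline q_i(x),\overline q_i(x)].\tag{7}$$
For $\varepsilon_i>0$, averaging (7) as in (5) yields
$$|\ell_i(x)-y|\le\frac{\kappa-1}{\ln\kappa}\,\varepsilon_i\le\kappa\varepsilon_i.$$
Thus the output is an abstraction. For $\varepsilon_i=0$ this is immediate.

Suppose that $\varepsilon_{i+1}>0$. Subtracting two instances of (5) gives
$$\ell_i-\ell_{i+1}=\frac1{\ln\kappa}\int_{\varepsilon_{i+1}}^{\varepsilon_i}\big(\lambda_{\tau(\kappa t)}-\lambda_{\tau(t)}\big)\frac{dt}t.$$
By (7) at step $i+1$, the difference in the integrand is at most $(\kappa+1)t$ in absolute value on $\mathcal B_{i+1}$. Hence
$$\|\ell_i-\ell_{i+1}\|_{\mathcal B_{i+1}}\le\frac{\kappa+1}{\ln\kappa}(\varepsilon_i-\varepsilon_{i+1})=w_i-w_{i+1},$$
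which is (3). If $\varepsilon_{i+1}=0$, then $\ell_{i+1}=\underline q_{i+1}=\overline q_{i+1}$ on $\mathcal B_{i+1}$, and (3) holds because the $i$-th output is an abstraction. Transitivity completes the proof. ∎

### C. Proof of Theorem 2

Let $q_0(x)=-x\ln|x|$ on $[-1,1]$, with $q_0(0)=0$. For $\gamma\in(0,1)$, put $r_i=\gamma^i$ and $\mathcal B_i=[-r_i,r_i]$, $i=0,\dots,m$.

*Unconstrained error.* On $[0,1]$, the function $q_0(\xi)-\xi/\kappa$ is concave, has endpoint values $0$ and $-1/\kappa$, and has maximum $e^{-1-1/\kappa}=1/\kappa$. It is odd, so its absolute value is at most $1/\kappa$ on $[-1,1]$. Since $q_0(r\xi)=rq_0(\xi)+r\xi\ln(1/r)$, the function $q_0$ satisfies
$$E(\mathcal B_i)\le r_i/\kappa.\tag{8}$$

*Reduction to parallel bounds.* Let $L_i\le q_0\le U_i$ be nested affine bounds on the $\mathcal B_i$. Replace them by
$$\tfrac12\big(L_i(x)-U_i(-x)\big)\quad\text{and}\quad\tfrac12\big(U_i(x)-L_i(-x)\big).$$
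Because $q_0$ is odd, these are again nested bounds. They are parallel, with gap $U_i(0)-L_i(0)$, so the largest gap does not increase.

*Nested error.* Consider nested parallel abstractions of $q_0$ with slopes $a_i$. Put $u_i=w_i/r_i$ and $u=\max_iu_i$. By (2), $|a_i-\ln(1/r_i)|\le u$. By (1) and (3),
$$a_{i+1}-a_i\le\frac{w_i-w_{i+1}}{r_{i+1}}=\frac{u_i}\gamma-u_{i+1}.$$
Summing over $i<m$ gives $m\ln(1/\gamma)-2u\le m(1/\gamma-1)u+u$. That is,
$$u\ge u^*\triangleq\frac{m\ln(1/\gamma)}{m(1/\gamma-1)+3}.\tag{9}$$
Choose $\gamma$ close to $1$ and then $m$ large, so that $u^*>K/\kappa$.

*Passing to a polynomial.* Let $q$ be a polynomial within $\eta$ of $q_0$ on $[-1,1]$. Suppose it had nested bounds within the factor $K$. Widening them by $\eta$ and using (8) gives nested bounds for $q_0$ with
$$u\le K/\kappa+(K+1)\eta\gamma^{-m}.$$
For small $\eta$ this contradicts (9). ∎

### D. Proof of Theorem 3

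*Part 1.* The tangent plane at $c$ is $T_c(x)=q(x)-(x-c)^\top Q(x-c)$, so $(T_c,r^\top|Q|r)$ is an abstraction. Let a subinterval have center $c'$ and radius $r'$. For $x$ in it, put $\xi=x-c'$ and $\eta=c'-c$. Then $|\xi|\le r'$ and $|\eta|\le r-r'$, so
$$|T_c(x)-T_{c'}(x)|=|2\xi^\top Q\eta+\eta^\top Q\eta|\le r^\top|Q|r-r'^\top|Q|r'.$$
This is (3).

*Part 2.* Fix an integer $N\ge1$, put $h_i=sr_i/N$, and let
$$\Gamma=[\tfrac14,\tfrac34]^n\cap\prod_ih_i\mathbb Z.$$
Denote the half-width and slope assigned to the interval with center $c$ and radius $v$ by $w(c,v)$ and $2Qc+b(c,v)$. Let $c$ be in $\Gamma$ or one grid step from it, and let $0\le v\le sr$. For small $s$, this interval lies in an interval of radius $sr$ inside $\mathbb X$. Isotonicity and (2) then give
$$0\le w(c,v)\le W(s),\qquad v_j|b_j(c,v)|\le W(s).\tag{10}$$

Let $v'\ge0$, $v=v'+h_ie_i\le sr$ and $c^\pm=c\pm h_ie_i$. The two intervals with centers $c^\pm$ and radius $v'$ lie in the one with center $c$ and radius $v$. By (1), (3) and the triangle inequality,
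$$2w(c,v)-w(c^+,v')-w(c^-,v')\ge\big\|4h_iQe_i+b(c^+,v')-b(c^-,v')\big\|_{v'}.$$

Average this over $c\in\Gamma$, and write $\bar w(v)$ for the average of $w(\cdot,v)$. Shifting $\Gamma$ by one step replaces an $O(s)$ fraction of its points. By (10) and convexity of $\|\cdot\|_{v'}$,
$$\bar w(v)-\bar w(v')\ge2h_i(|Q|v')_i-O(s)W(s).$$
Moreover,
$$2h_i(|Q|v')_i=v^\top|Q|v-v'^\top|Q|v'-h_i^2|Q_{ii}|.$$
Summing over $nN$ such steps from radius $0$ to radius $sr$ yields
$$(1+O(s))\,W(s)\ge s^2\Big(r^\top|Q|r-\frac1N\sum_ir_i^2|Q_{ii}|\Big),$$
where the implied constant does not depend on $s$. Let $s\to0$ and then $N\to\infty$. ∎

### E. Proof of Lemma 1

Let $U_{\mathcal B}(x)$ and $L_{\mathcal B}(x)$ be the maximum and minimum over $y\in\mathcal B$ of $q(y)+a(\mathcal B)^\top(x-y)$. They are parallel affine bounds for $q$ on $\mathcal B$, with gap $2\rho(\mathcal B)$. For $x\in\mathcal B'\subseteq\mathcal B$,
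$$U_{\mathcal B'}(x)-U_{\mathcal B}(x)\le2\|a(\mathcal B')-a(\mathcal B)\|_{r(\mathcal B')}\le2V(\mathcal B)-2V(\mathcal B').$$
The last inequality follows by prepending $\mathcal B$ to any chain that starts at $\mathcal B'$. The same estimate holds for $L_{\mathcal B}(x)-L_{\mathcal B'}(x)$. Hence the bounds $L_{\mathcal B}-2V(\mathcal B)$ and $U_{\mathcal B}+2V(\mathcal B)$ form an isotone family. ∎

### F. Proof of Lemma 2

For a finitely supported probability measure $\mu$ on $\mathbb R^n$, put $F_\mu(j,z)=\mu\{a:a_j>z\}$. Below, $\int$ sums over $j$ and integrates over $z\in\mathbb R$. With $X,Y,Z$ independent of law $\mu$, define
$$\Phi(\mu)\triangleq\int F_\mu(1-F_\mu)=\tfrac12\mathbb E\|X-Y\|_1.$$
For each $S$, fix a maximizer $\mu_S$ of $\Phi$ among the probability measures on $S$. Let $p(S)$ be the expected coordinatewise median of three independent samples from $\mu_S$.

*Part 1.* At least two of any three real numbers are as far from a given number as their median is. Therefore
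$$\|\mathrm{med}(X,Y,Z)-b\|_1\le\tfrac12\big(\|X-b\|_1+\|Y-b\|_1+\|Z-b\|_1\big).$$
Taking expectations proves the claim.

*Part 2.* Let $F$ and $G$ correspond to $\mu_{S_{i-1}}$ and $\mu_{S_i}$. For $\theta\in[0,1]$, the function $F_\theta=(1-\theta)F+\theta G$ corresponds to a probability measure on $S_{i-1}$. Thus $\int F_\theta(1-F_\theta)$ is at most $D/2$ and is maximized at $\theta=0$. It is a quadratic in $\theta$ with leading coefficient $-\int(F-G)^2$ and a nonpositive linear coefficient. Evaluating at $\theta=1$ gives
$$\int(F-G)^2\le\Delta_i\triangleq\Phi(\mu_{S_{i-1}})-\Phi(\mu_{S_i}).$$

The median of three samples has tail function $\psi(F)$, where $\psi(u)=3u^2-2u^3$ and $\psi'(u)=6u(1-u)$. A difference of means is the integral of the difference of the tail functions. Also $\int F_\theta^2(1-F_\theta)^2\le\frac14\cdot\frac D2$. By the Cauchy–Schwarz inequality,
$$\|p(S_i)-p(S_{i-1})\|_1\le\int|\psi(F)-\psi(G)|=6\int_0^1\!\Big(\int F_\theta(1-F_\theta)\,|F-G|\Big)d\theta\le6\sqrt{D\Delta_i/8}.$$
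Finally, $\sum_i\Delta_i\le D/2$, so $\sum_i\sqrt{\Delta_i}\le\sqrt{mD/2}$. The total is at most $\frac32D\sqrt m$. ∎

### G. Proof of Theorem 4

*Slopes at one error level.* The number $E(\mathcal B)$ is the uniform distance of $\xi\mapsto q(c+\mathrm{diag}(r)\xi)$ from the affine functions on $[-1,1]^n$. Since $q$ is uniformly continuous, $\omega$ is continuous, with $\omega(0)=0$.

Fix $t>0$, and let $\delta$ be the largest number in $(0,1]$ with $\omega(\delta)\le t$. For every cube $C\subseteq\mathbb X$ of side $\delta$, fix an optimal slope $a^*(C)$.

If the lower corners of two such cubes are within $\delta/2$ in each coordinate, their intersection contains a cube of radius $\delta/4$. The two optimal affine functions differ by at most $2t$ there, so by (1) their slopes are within $8t/\delta$ in $\ell_1$. Passing through the cube halfway between, any two intersecting cubes have slopes within $D\triangleq16t/\delta$.

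For $x\in\mathbb X$, let $C(x)$ be the cube of side $\delta$ whose lower corner has coordinates $\min(\delta\lfloor x_j/\delta\rfloor,\,1-\delta)$. It contains $x$. For each interval with $\delta(\mathcal B)\le\delta$, define
$$S(\mathcal B)=\{a^*(C(x)):x\in\mathcal B\},\qquad a_t(\mathcal B)=p(S(\mathcal B)).$$
On $\mathcal B$, each $\lfloor x_j/\delta\rfloor$ takes one value or two consecutive values. Hence the cubes $C(x)$, $x\in\mathcal B$, intersect pairwise, and $S(\mathcal B)$ is finite with diameter at most $D$. We obtain two estimates.

(a) Choose a cube $C\subseteq\mathbb X$ of side $\delta$ that contains $\mathcal B$. It meets every $C(x)$ with $x\in\mathcal B$, so Lemma 2 gives $\|a_t(\mathcal B)-a^*(C)\|_1\le\frac32D$. Half the oscillation of $q(x)-a_t(\mathcal B)^\top x$ on $\mathcal B$ is therefore at most $t+\frac\delta2\cdot\frac32D=13t$.

(b) Along a shrinking chain, $S(\mathcal B)$ decreases. It changes at most $n$ times, because each coordinate can pass from two values to one only once. By Lemma 2,
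$$\sum_i\|a_t(\mathcal B_i)-a_t(\mathcal B_{i-1})\|_{r(\mathcal B_i)}\le\frac\delta2\cdot\frac32D\sqrt n=12\sqrt n\,t.$$

*Combining the levels.* Let the level $t(\mathcal B)$ be the least element of $\{0\}\cup\{2^k:k\in\mathbb Z\}$ that is at least $\omega(\delta(\mathcal B))$. If it is positive, put $a(\mathcal B)=a_{t(\mathcal B)}(\mathcal B)$. Otherwise $q$ is affine on $\mathcal B$, and we take an exact slope. By (a), $\rho(\mathcal B)\le13\,t(\mathcal B)$ in both cases.

The level is nonincreasing along a shrinking chain. Comparing oscillations on $\mathcal B'\subseteq\mathcal B$ gives
$$\|a(\mathcal B')-a(\mathcal B)\|_{r(\mathcal B')}\le\rho(\mathcal B)+\rho(\mathcal B').$$
So the step that leaves a level $t>0$ costs at most $13t+13t/2\le20t$, and steps within level $0$ cost nothing. By (b), the steps within level $t$ cost at most $12\sqrt n\,t$ in total. Summing the geometric series,
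$$V(\mathcal B)\le(24\sqrt n+40)\,t(\mathcal B).$$
Since $t(\mathcal B)\le2\omega(\delta(\mathcal B))$, Lemma 1 gives an isotone family with
$$w_{\mathcal B}\le(48\sqrt n+93)\,t(\mathcal B)\le282\sqrt n\;\omega(\delta(\mathcal B)).$$

*Lower bound.* Let $m$ be the power of two in $(n/2,n]$. Let $Q$ be the symmetric Sylvester–Hadamard matrix of order $m$, padded with zeros. Its $m^2$ nonzero entries are $\pm1$, and its spectral norm is $\sqrt m$. Tangent planes give $\omega(2s)\le m^{3/2}s^2$. Theorem 3 with $r=(1,\dots,1)$ gives $W(s)\ge(1-o(1))m^2s^2$ for every isotone family. Hence $K\ge\sqrt m>\sqrt{n/2}$. ∎
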